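# Trading Auxiliary Variables for Constraints in Inverse Parametric Linear/Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** One auxiliary variable is known to suffice for recovering a continuous piecewise affine (PWA) function from a parametric linear program. We study the number of constraints that such a recovery requires. Consider a continuous PWA function with $n_x$ inputs, $n_u$ outputs and arbitrary real coefficients, stored in a binary search tree of size $N$ (leaves plus facets of the domain). We recover it exactly by a linear program whose number of auxiliary variables is polynomial in $n_x$, $n_u$ and $\log N$, with $O(N)$ times as many constraints. In fixed dimension, a similar result holds for every polytopic partition with rational data. The number of constraints is then nearly linear in the size of a triangulation of the regions, and polynomial in the bit length. Conversely, for fixed $n_x$, both classes contain functions for which any linear or convex quadratic program with $k\le n_x-4$ auxiliary variables needs $\Omega(N^{(n_x-2)/(k+1)})$ constraints. The magnitude of the coefficients in our constructions is not controlled.

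**Keywords** Inverse parametric convex programming · Continuous piecewise affine functions · Convex liftings · Point location · Complexity bounds

## 1 Introduction

PWA functions arise in control as the explicit solutions of constrained linear predictive control problems [2]. Implementing such a law involves two tasks:

- storing the regions and their gains,
- finding the region of the current state, usually with a binary search tree [20].

Inverse optimality replaces both tasks by an optimization problem that has the given law as its solution. Baes, Diehl and Necoara [1] showed that continuous feedback laws are solutions of parametric convex programs. For continuous PWA laws, two constructions with linear constraints followed. Hempel, Goulart and Lygeros [10] write each output as a difference of convex functions and use $2n_u$ auxiliary variables. Nguyen, Olaru, Rodriguez-Ayerbe, Hovd and Necoara [18] use a convex lifting and a single auxiliary variable.

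These representations reduce complexity only if they have few constraints, and their minimal complexity was raised as an open question in [17]. A partition without a convex lifting must first be refined. The standard refinement by a hyperplane arrangement has a size whose exponent grows with the dimension, as does the bound in [11] for differences of convex functions; see also [4]. At the other extreme, linear size is easy to obtain with one auxiliary variable per region. The cost of limiting the number of additional variables has been studied for extended formulations of polytopes [7], but those need only reproduce a feasible set.

This paper shows that polylogarithmically many auxiliary variables already give nearly linear size for two broad classes of laws (Theorem 2):

- laws given by a search tree, with polynomial dependence on the dimension and no assumption on the coefficients,
- laws on any rational polytopic partition in fixed dimension, where size is measured by a triangulation of the regions and the bound is polynomial in the bit length.

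The same conclusion fails with $k\le n_x-4$ auxiliary variables, even for convex quadratic costs (Theorem 3). Hence, in large dimension, no improvement of [10, 18] that keeps their number of variables can reach this size.

The proof runs a point-location algorithm inside a single linear program. Its sampling scheme comes from Clarkson [6] and Meiser [16], used without a stored search structure as in [5]. Taking the median of shifted copies to remove transition zones is an idea from neural network approximation [15]. Exact simulation of an algorithm by continuous PWA operations appears in [12]. The difficulty here is to keep the recovery exact, arbitrarily close to every face of the partition, with far fewer variables than regions.

## 2 Notation and Definitions

We write $\mathcal I_N=\{1,\dots,N\}$ and $\|\cdot\|=\|\cdot\|_\infty$. The linear part of an affine map $a$ is $\vec a$. Constants in $O(\cdot)$ are absolute unless the dimension is declared fixed.

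A *polyhedral partition* $\{\mathcal X_i\}_{i\in\mathcal I_N}$ of a polyhedron $\mathcal X\subseteq\mathbb R^{n_x}$ consists of full-dimensional polyhedra with disjoint interiors and union $\mathcal X$. It is *polytopic* if they are bounded. As in [18], no facet-to-facet property is assumed. Throughout, $f:\mathcal X\to\mathbb R^{n_u}$ is continuous and $f(x)=H_ix+g_i$ on $\mathcal X_i$.

**Definition 1** A partition is *convexly liftable* if there are affine functions $z_i$ such that $\mathcal X_i=\{x\in\mathcal X\mid z_i(x)\ge z_j(x)\ \forall j\}$. It is *recursively liftable* if it is $\{\mathcal X\}$, or if it arises from a convexly liftable partition by replacing each region with a recursively liftable partition of that region.

This is a variant of the recursive regularity of [14]. A cut by one hyperplane is convexly liftable. Therefore the full-dimensional leaves of any binary search tree form a recursively liftable partition.

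Put $d=n_x+1$. Fix inequality descriptions of $\mathcal X$ and of its regions, and let $n\ge d$ bound the number of distinct affine functions, up to sign, that occur in them. We homogenize $a^Tx+b$ to the linear form $a^Tx+bt$ on $\mathbb R^d$. Let $\mathcal L$ consist of these forms, the $d$ coordinate forms, and all their negatives.

Let $\mathcal K$ and $\mathcal K_i$ be the closed cones generated by $\mathcal X\times\{1\}$ and $\mathcal X_i\times\{1\}$. Each is described by $t\ge0$ and the homogenized inequalities of its polyhedron, and $\mathcal K=\bigcup_i\mathcal K_i$.

**Lemma 1** *The rule $F(x,t)=H_ix+g_it$ on $\mathcal K_i$ defines a function on $\mathcal K$, and $F(x,1)=f(x)$.*

*Proof* Only points $(r,0)\in\mathcal K_i\cap\mathcal K_j$ need checking. Take $x_i\in\mathcal X_i$ and $x_j\in\mathcal X_j$. Since $\mathcal X$ is convex, $f$ is Lipschitz, so $f(x_i+\tau r)-f(x_j+\tau r)$ is bounded for $\tau\ge0$. Hence $H_ir=H_jr$. □

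**Definition 2** A vector $v$ *conforms* to $\xi\in\mathbb R^d$ if $\ell(\xi)\ge0$ implies $\ell(v)\ge0$ for every $\ell\in\mathcal L$.

Finally, let $\mathcal V$ be the finite set of points of $\mathcal K\cap[-2,2]^d$ that are the unique solution of $d$ equations chosen among $\ell(v)=0$, $\ell\in\mathcal L$, and $v_a=\pm2$, $a\in\mathcal I_d$.

## 3 Problem Statement

Consider the problem

$$\min_{z\in\mathbb R^k,\ u\in\mathbb R^{n_u}}J(x,z,u)\quad\text{s.t.}\quad H_xx+H_zz+H_uu\le K,\qquad K\in\mathbb R^m,\tag{1}$$

where $J$ is linear, or quadratic and jointly convex. It *recovers* $f$ if, for every $x\in\mathcal X$, an optimal solution exists and every optimal solution has $u=f(x)$. We ask which pairs $(k,m)$ can be attained. The coefficients of (1) may be arbitrary real numbers.

## 4 Algorithm for the Construction of a Conforming Vector

### 4.1 Existing Results

We use three standard facts.

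- **Hoffman's bound** [13]. For each matrix $A$ there is a constant $c$ such that the distance from any $w$ to any nonempty set $\{w'\mid Aw'\le b\}$ is at most $c\,\|(Aw-b)_+\|$.
- **Arrangements** [8]. A family of $r$ hyperplanes cuts $\mathbb R^e$ into at most $\sum_{j\le e}\binom rj\le(r+1)^e$ open cells. The first bound is attained in general position.
- **Semialgebraic dimension** [3, Sect. 2.8]. Neither a semialgebraic map nor passage to the closure increases the dimension of a semialgebraic set.

The next observation is also classical, cf. [19]. We need its uniformity in the right-hand side.

**Lemma 2** *Given a matrix $A$ and vectors $c_1,\dots,c_r$, there is a vector $c$ with the following property. For every $b$, if $w^*$ is the unique lexicographic minimizer of $(c_1^Tw,\dots,c_r^Tw)$ over $\{Aw\le b\}$, then it is the unique minimizer of $c^Tw$.*

*Proof* The cone of feasible directions at $w^*$ is one of finitely many cones $\{\delta\mid A_I\delta\le0\}$. For each nonzero $\delta$ in it, $(c_j^T\delta)_j$ is lexicographically positive. Choose finite sets of nonzero generators for all these cones that have this property. For small $\epsilon>0$, the form given by $c=\sum_j\epsilon^jc_j$ is positive on every generator. □

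### 4.2 An Algorithm for Conforming Vectors

A Carathéodory-type decomposition reduces the evaluation of $F$ to its evaluation along conforming vectors.

**Lemma 3** *Let $v\ne0$ conform to $\xi\in\mathcal K$, and put*

$$\mu=\min\{\ell(\xi)/\ell(v)\mid \ell\in\mathcal L,\ \ell(v)\ne0\},\qquad \xi'=\xi-\mu v.\tag{2}$$

*Then $\mu>0$, $\xi'\in\mathcal K$ and $F(\xi)=F(\mu v)+F(\xi')$. The forms of $\mathcal L$ vanishing at $\xi'$ have larger rank than those vanishing at $\xi$.*

*Proof* Since $\mathcal L=-\mathcal L$, a nonzero $\ell(v)$ has the same strict sign as $\ell(\xi)$. Thus $\mu>0$, and $\xi'$ conforms to $\xi$. Any $\mathcal K_i$ containing $\xi$ therefore contains $v$ and $\xi'$, and $F$ is linear on it. Forms vanishing at $\xi$ vanish at $v$ and at $\xi'$. A form attaining the minimum in (2) vanishes at $\xi'$ but not at $v$, so it lies outside their span. □

Consequently, at most $d$ steps (2) lead from $\xi$ to $0$. We find each $v$ by locating $\xi$ in a slightly shifted arrangement.

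List the $2d$ *box functions* $2\pm y_a$ and the forms of $\mathcal L$ as $\lambda^0_1,\dots,\lambda^0_\nu$, where $\nu\le6n$. Put $\lambda_i=\lambda_i^0+\theta_i$ with $0<\theta_i<1/4$. A *basis* is a set $S$ of $d$ indices with independent linear parts. For a basis $S$ and signs $\sigma\in\{\pm1\}^S$, define three points by

$$\lambda_i^0(v_S)=0,\qquad\lambda_i(q_S)=0,\qquad\lambda_i(p_{S,\sigma})=\eta\sigma_i\qquad(i\in S).$$

Choose $\theta$ small and generic, and then $\eta>0$ small, so that the following hold for all $S$, $\sigma$ and $i$:

- **(P1)** Hyperplanes $\{\lambda_i=0\}$ with a common point have independent normals.
- **(P2)** $|\lambda_i(q_S)-\lambda_i^0(v_S)|<1/2$, and $\lambda_i(q_S)\ge0$ implies $\lambda_i^0(v_S)\ge0$.
- **(P3)** If $i\notin S$, then $\lambda_i(p_{S,\sigma})$ and $\lambda_i(q_S)$ have the same strict sign.

This is possible because there are finitely many conditions, $q_S\to v_S$ as $\theta\to0$, and $p_{S,\sigma}\to q_S$ as $\eta\to0$. Call a shift $\omega\in\mathbb R^d$ *admissible* if $|\vec\lambda_i(\omega)|<\theta_i$ for all $i$. An index $i$ *separates* $p$ and $y$ if $\lambda_i(p)\lambda_i(y)<0$.

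**Lemma 4** *There are integers $\kappa=O(\log n)$ and $E=O(d\log n)$, and sets $I_0\subseteq\dots\subseteq I_\kappa=\mathcal I_\nu$ with $I_0$ the set of box indices, such that the following holds. If two points lie on none of the hyperplanes and no index of $I_{t-1}$ separates them, then at most $E$ indices of $I_t$ separate them.*

*Proof* Let $\kappa=\lceil\log_2\nu\rceil+2$. Obtain $I_{t-1}$ from $I_t$ by discarding each non-box index independently with probability $1/2$. A non-box index survives to $I_0$ with probability at most $1/4$ in total. For a fixed $t$ and a fixed pair of cells, the assertion fails with probability at most $2^{-E}$. Choose $E$ such that $\kappa(\nu+1)^{2d}2^{-E}\le1/2$. □

**Algorithm 1** Conforming vector

*Input:* A point $y$ on none of the hyperplanes, with $\lambda_i(y)>0$ for $i\in I_0$.
*Output:* A basis $S$ and the vector $v_S$.

1. Let $S$ consist of the indices of the functions $2-y_a$.
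2. For $t=1,\dots,\kappa$, set $I=I_t$ and repeat the following $E$ times.
   - (a) Set $\sigma_i=\operatorname{sign}\lambda_i(y)$ for $i\in S$, and $p=p_{S,\sigma}$.
   - (b) Find the least $\tau\ge0$ such that $e_i:=\lambda_i(p)\lambda_i(y)+\tau\lambda_i(p)^2\ge0$ for all $i\in I$. Let $j$ be the least index in $I$ minimizing $e_j$.
   - (c) Let $q$ be the lexicographically least minimizer of $\lambda_j(p)\lambda_j(q)$ over $C=\{q\mid\lambda_i(p)\lambda_i(q)\ge0,\ i\in I\}$.
   - (d) Set $S=\{i\in I\mid\lambda_i(q)=0\}$.
3. Perform (a), (c) and (d) once more, with $I=\mathcal I_\nu$ and with $j$ the least box index minimizing $\lambda_j(y)$.

**Lemma 5** *Let $\xi\in\mathcal K$ with $\|\xi\|=1$, let $\omega$ be admissible, and suppose that $y=\xi+\omega$ lies on none of the hyperplanes. Then Algorithm 1 returns a nonzero $v\in\mathcal V$ that conforms to $\xi$.*

*Proof* By admissibility, $\lambda_i^0(\xi)\ge0$ implies $\lambda_i(y)>0$. In particular, $y$ is a valid input. By (P3), no box index separates $y$ from the initial $p$.

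Consider an iteration in which no box index separates $p$ and $y$. Then $C$ is a polytope and $q$ is a vertex of it. By (P1), the new set $S$ is a basis and $q=q_S$. The next point $p$ has the sign of $y$ at the indices in $S$. By (P3), it has the sign of the previous $p$ at the indices in $I\setminus S$. Thus no new separating index appears in $I$.

If some index of $I$ separates $p$ and $y$, then $\tau>0$ and $e_j=0$. Hence $j$ is separating, and $(y+\tau p)/(1+\tau)$ lies in $C\cap\{\lambda_j=0\}$. The minimum in (c) is therefore zero. So $j$ enters $S$ and ceases to separate.

By Lemma 4 and induction on $t$, no index of $I_t$ separates the two points after stage $t$. In step 3, $C$ is thus the closed cell of $y$. For every $i$, (P2) gives

$$\lambda_i^0(\xi)\ge0\ \Rightarrow\ \lambda_i(y)>0\ \Rightarrow\ \lambda_i(q_S)\ge0\ \Rightarrow\ \lambda_i^0(v_S)\ge0.$$

Hence $v_S$ conforms to $\xi$ and belongs to $\mathcal V$. Finally, $\|\xi\|=1$ gives $\lambda_j(q_S)\le\lambda_j(y)<3/2$ for the box index $j$ of step 3. So $\lambda_j^0(v_S)<2=\lambda_j^0(0)$, and $v_S\ne0$. □

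### 4.3 Nonconvexly Liftable Partitions

It remains to identify a region containing $v$. Since $\mathcal V$ is finite, much less than a convex lifting is needed.

**Definition 3** A *selector* of size $Q$ is a family of polynomials $\varphi_1,\dots,\varphi_Q$ of degree at most two, with labels $i(\alpha)\in\mathcal I_N$, such that $v\in\mathcal K_{i(\alpha)}$ whenever $v\in\mathcal V$ and $\alpha$ maximizes $\varphi_\alpha(v)$.

**Lemma 6** *(a) A recursively liftable partition has a selector of size $N$.*

*(b) Suppose that the inequalities describing $\mathcal X$ and its regions have integer coefficients of absolute value at most $2^B$, $B\ge1$. If each region is cut out of $\mathcal X$ by at most $h\ge1$ inequalities, there is a selector of size at most $N\,[c\,hd(B+\log d)]^h$, for an absolute constant $c$.*

*Proof* (a) We construct linear selectors for every finite subset of $\mathcal K$, by induction. Let $z_c$ be the homogenized functions of the top-level lifting. For each top-level region $c$, let $\{\varphi^c_\beta\}_\beta$ be a selector for the given points that lie in its cone. Use the forms $z_c+\epsilon\varphi^c_\beta$.

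For small $\epsilon>0$, a maximizing pair $(c,\beta)$ at any of the finitely many points has $z_c$ maximal. The point then lies in the cone of region $c$. Since $\beta$ maximizes $\varphi^c_\beta$ there, the induction hypothesis applies.

(b) Put $D=(2^{B+1}d)^d$. By Cramer's rule, every nonzero $|\ell(v)|$ with $\ell\in\mathcal L$ and $v\in\mathcal V$ lies in $[1/D,D]$. Let $\Gamma$ be the geometric progression in this interval with first term $1/D$ and ratio $1+1/(2h)$. It has $O(h\log D)$ terms.

Write $\mathcal K_i=\{v\in\mathcal K\mid\ell_1(v),\dots,\ell_h(v)\ge0\}$, with repetitions if necessary. For each $\beta\in(\Gamma\cup\{0\})^h$, give the label $i$ to

$$\varphi_{i,\beta}(v)=1-\sum_{\beta_a>0}\Big(\frac{\ell_a(v)}{\beta_a}-1\Big)^2-D^2\sum_{\beta_a=0}\ell_a(v)^2.$$

If $v\in\mathcal V$ and $\varphi_{i,\beta}(v)>0$, then each $\ell_a(v)$ is positive or zero, so $v\in\mathcal K_i$. Conversely, if $v\in\mathcal V\cap\mathcal K_i$, rounding each $\ell_a(v)$ down to $\Gamma\cup\{0\}$ gives $\varphi_{i,\beta}(v)\ge1-1/(4h)>0$. Thus every maximizer has a correct label. □

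## 5 Solution to Inverse Parametric Linear Programming Problems

### 5.1 Circuits of Linear Programs

A *gate* is a linear program $\min\{c^Tw\mid Gw\le b\}$ with fixed $c$ and $G$, whose right-hand side is affine in its inputs. A *circuit* is a sequence of gates. The inputs of each gate are the input of the circuit and the variables of earlier gates. For example, the maximum of $r$ affine expressions is a gate with one variable and $r$ constraints.

To give a gate a value on every input, we minimize $(\alpha,c^Tw,\beta,w_1,w_2,\dots)$ lexicographically subject to

$$Gw-\alpha\mathbf 1\le b,\qquad\alpha\ge0,\qquad-\beta\mathbf 1\le w\le\beta\mathbf 1.\tag{3}$$

If the gate has no optimal solution for any $b$, we first replace $c$ by $0$. Then $c^Tw$ is bounded below on every nonempty set $\{Gw\le b'\}$, so the lexicographic minimizer exists and is unique. It gives the optimal $w$ of the gate whenever that is unique. It gives $w=0$ when $b=0$.

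**Lemma 7** *The values of a circuit with $p$ variables and $m$ constraints in total are coordinates of the unique optimal solution of one parametric linear program, with at most $3p$ variables and $m+3p$ constraints.*

*Proof* Collect the systems (3) and concatenate their objectives in the order of the gates. Later systems are feasible for all values of the earlier variables, so the lexicographic minimum is attained gate by gate. Apply Lemma 2. □

We use three constructions. In each, the inputs of interest and the intended values range over a bounded set, so the constants can be chosen uniformly.

**Selection.** Let $e_1,\dots,e_r$ be affine expressions whose values are pairwise equal or at least $\gamma$ apart. Let $j$ be the least maximizer, and let $\chi_1,\dots,\chi_r$ be constants. Among the numbers $e_i'=e_i-i\gamma/(2r)$, the $j$th exceeds all others by at least $\gamma/(2r)$. For small $\epsilon>0$,

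$$\chi_j=\epsilon^{-1}\big(\max_i(e_i'+\epsilon\chi_i)-\max_ie_i'\big).$$

This takes two variables and $2r$ constraints. Minimizers are treated in the same way.

**Indexed constraints.** Suppose that an input $j$ takes values in $\mathcal I_r$. One gate computes $j^2=\max_{i\in\mathcal I_r}(2ij-i^2)$. A later gate can impose the $j$th of $r$ affine constraints $e_i\le0$ through

$$e_i\le M(j^2-2ij+i^2),\qquad i\in\mathcal I_r.$$

These inequalities imply $e_j\le0$. For large $M$, they do not exclude the optimal solution of the intended program. If that solution is unique, it is therefore the unique optimal solution of the gate. An indexed equation consists of two such families.

**Products.** Suppose that the indices of a basis $S$ and the signs $\sigma$ are inputs. Encode each pair $(j,\sigma_j)$ by the integer $2j+(\sigma_j-1)/2\in\mathcal I_{2\nu}$. Let $\zeta$ be a constant, an input, or a decision variable of the current gate. The vector $\pi=\zeta p_{S,\sigma}$ is the unique solution of the indexed equations

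$$\vec\lambda_j(\pi)+(\lambda_j(0)-\eta\sigma_j)\,\zeta=0,\qquad j\in S,\tag{4}$$

which are linear in $(\pi,\zeta)$. This takes $O(d)$ variables and $O(dn)$ constraints. The product $\zeta v_S$ is obtained likewise.

By applying (4) $O(d)$ times, we make all the expressions $\lambda_i(p)\lambda_i(q)$ and $\zeta\lambda_i(p)^2$, $i\in\mathcal I_\nu$, affine in the same $O(d^2)$ variables. Here $q$ may be an input or a decision vector. This is why a gate can inspect every hyperplane with so few variables.

### 5.2 Recovery of the Function

**Assumption 1** The partition has a selector of size $Q$.

Algorithm 1 makes three kinds of comparisons that depend on $y$: the signs in (a), the choice of $j$ in (b), and the choice of $j$ in step 3. There are finitely many points $p$, and $\tau$ equals either $0$ or some $-\lambda_l(y)/\lambda_l(p)$. Hence every difference of compared values is the value at $y$ of a member of a fixed finite family of affine functions.

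Let $\mathcal A$ consist of the nonconstant members of this family and all the $\lambda_i$. It does not depend on $\omega$. Call $y$ *$\gamma$-generic* if $|a(y)|\ge\gamma$ for every $a\in\mathcal A$.

**Lemma 8** *Let Assumption 1 hold, let $\omega$ be admissible, and let $\gamma>0$. There is a circuit with $O(d^3\log^2n+n_u)$ variables and $O(d^3n\log^2n+Q+n_uN)$ constraints that behaves as follows. On a nonzero input $\xi\in\mathcal K$ for which $\xi/\|\xi\|+\omega$ is $\gamma$-generic, it returns $\xi'$ and $F(\mu v)$ from (2), for some nonzero $v\in\mathcal V$ conforming to $\xi$. On input $0$, it returns zeros.*

*Proof* First suppose $\|\xi\|=1$, and run Algorithm 1 on $y=\xi+\omega$. Each selection below either involves values from a fixed finite set or is one of the three comparisons above. Distinct values are therefore uniformly separated. All intended values are bounded.

For (a), compute each $\lambda_j(y)$, $j\in S$, by an indexed equation. Obtain $\sigma_j$ by selection between $\lambda_j(y)$ and $-\lambda_j(y)$.

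With the products (4), the computation of $\tau$ in (b) is a gate with a unique optimal solution. A selection then gives $j$.

For (c), describe $C$ by means of products, and add the indexed equation $\zeta=\lambda_j(p)\lambda_j(q)$. Minimize $\zeta+\sum_a\epsilon^aq_a$. Only finitely many triples $(p,j,I)$ occur, so one small $\epsilon>0$ makes the required vertex the unique optimum in every case.

For (d), we extract the elements $j_1<\dots<j_d$ of $S$ successively. With $j_0=0$, select $j_a$ as the minimizer over $i\in I$ of

$$M\lambda_i(p)\lambda_i(q)+i+\nu\,(2\nu)^{j_{a-1}}(2\nu)^{-i}.$$

The number $(2\nu)^{j_{a-1}}$ is supplied by the previous selection, so this expression is affine in the available variables. It lies in $(i,i+1/2]$ if $i\in S$ and $i>j_{a-1}$. For large $M$, it is at least $\nu+1$ otherwise. The minimizer is thus the next element of $S$.

Each iteration takes $O(d^2)$ variables and $O(d^2n)$ constraints, and there are $\kappa E+1=O(d\log^2n)$ iterations. By Lemma 5, the final basis gives a suitable $v=v_S$.

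Using products with $v$, one further gate solves

$$\max\ \mu\quad\text{s.t.}\quad\ell(v)\ell(\xi)-\mu\,\ell(v)^2\ge0\qquad(\ell\in\mathcal L).$$

This gives $\mu v$ and $\xi'$. The values $\varphi_\alpha(v)$ are affine in $v$ and $vv^T$, so a selection gives an index $i$ with $v\in\mathcal K_i$. Then $n_u$ indexed equations give $F(\mu v)=[H_i\ \ g_i]\,\mu v$.

For general $\xi$, first compute $s=\|\xi\|$ by one gate. Multiply by $s$ every constant term in the right-hand sides and output expressions above. These remain linear in the inputs. For $s>0$, all values are $s$ times those for the input $\xi/s$. For $\xi=0$, all right-hand sides vanish successively, and so do all values. □

No single shift need work for every input. The next lemma shows that a majority of $2d+1$ shifts does.

Let $\mathcal P$ be the finite set of products of at most $d$ linear maps of the form $\xi\mapsto\xi-v\,\ell(\xi)/\ell(v)$, where $v\in\mathcal V$, $\ell\in\mathcal L$ and $\ell(v)\ne0$. The identity is included. Call $\omega$ *bad* for $\xi$ if $P\xi/\|P\xi\|+\omega$ fails to be $\gamma$-generic for some $P\in\mathcal P$ with $P\xi\neq0$.

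**Lemma 9** *There are admissible shifts $\omega_1,\dots,\omega_{2d+1}$ and $\gamma>0$ such that, for every $\xi\in\mathbb R^d$, at most $d$ of the shifts are bad.*

*Proof* Fix $d+1$ distinct indices $\rho$, and for each of them a pair $(P_\rho,a_\rho)\in\mathcal P\times\mathcal A$. Let $Z\subset\mathbb R^{d+1}$ be the closure of the image of the semialgebraic map

$$\xi\mapsto\big(a_\rho(P_\rho\xi/\|P_\rho\xi\|)\big)_\rho,$$

defined where all $P_\rho\xi$ are nonzero. The set $Z$ has dimension at most $d$, and hence measure zero.

Since the $a_\rho$ are nonconstant, the linear map $(\omega_1,\dots,\omega_{2d+1})\mapsto(-\vec a_\rho(\omega_\rho))_\rho$ is onto $\mathbb R^{d+1}$. For almost every choice of shifts, its value therefore has positive distance from $Z$.

There are finitely many choices of indices and pairs, and the admissible shifts form a nonempty open set. Pick admissible shifts for which all these distances are positive, and let $\gamma$ be smaller than each distance. If $d+1$ shifts were bad for one $\xi$, their witnessing pairs would give a distance below $\gamma$. □

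We can now state the main result.

**Theorem 1** *Under Assumption 1, $f$ is recovered by a parametric linear program that has a unique optimal solution for every $x$, with*

$$k=O(d^5\log^2n+d^2n_u),\qquad m=O(d^5n\log^2n+d^2Q+d^2n_uN).$$

*Proof* For each shift of Lemma 9, chain $d$ copies of the circuit of Lemma 8, starting from $\xi=(x,1)$. Let $u^\rho$ be the sum of the $d$ outputs $F(\mu v)$ of chain $\rho$.

Fix $x\in\mathcal X$ and a shift that is not bad for $\xi$. By induction, every input in its chain belongs to $\mathcal K$ and is either zero or of the form $P\xi$ with $P\in\mathcal P$. Lemma 8 thus applies throughout the chain. By Lemma 3, the last remainder is zero and $u^\rho=F(\xi)=f(x)$.

At least $d+1$ of the $2d+1$ vectors $u^\rho$ therefore equal $f(x)$. So does their componentwise median, whatever the other chains return. A sorting network computes this median with $O(d^2n_u)$ two-term maximum gates, using $\min(a,b)=a+b-\max(a,b)$. A last gate sets $u$ equal to the median.

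There are $d(2d+1)$ copies of the circuit of Lemma 8. Lemma 7 gives the stated program. □

**Theorem 2** *(a) A continuous PWA function on a recursively liftable partition, with arbitrary real data, is recovered by a parametric linear program with*

$$k=O(d^5\log^2n+d^2n_u),\qquad m=O(d^5n\log^2n+d^2n_uN).$$

*For a binary search tree with $N$ leaves on a domain with $N_0$ facets, one may take $n=\max(d,N+N_0)$.*

*(b) Fix $n_x$. Consider a polytopic partition described by inequalities with $B$-bit integer coefficients. Suppose that its regions can be triangulated, separately and without new vertices, with $T\ge2$ simplices in total. Then every continuous PWA function on it is recovered by a parametric linear program with*

$$k=O(\log^2T+n_u),\qquad m=O\big(T(\log^2T+B^{n_x+1}+n_u)\big).$$

*Proof* Part (a) combines Theorem 1 with Lemma 6(a). For (b), take the simplices as regions. By Cramer's rule, their facets have integer equations with $O(B)$ bits, and $n=O(T)$. Apply Theorem 1 and Lemma 6(b) with $h=n_x+1$. □

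*Remark 1* For $n_x\le3$, a polytope has a triangulation of size linear in its number of facets. In these dimensions, $T$ in (b) can be replaced by the total number of inequalities describing the regions.

## 6 An Illustrative Example

The following example shows what happens with fewer auxiliary variables. Let $r\ge e\ge1$ and $n_x=e+2$. Write $x=(t_1,t_2,\zeta)$ with $\zeta\in\mathbb R^e$, and put

$$\mathcal X=\{x\mid0\le t_1\le rt_2,\ t_2\le1,\ \|\zeta\|\le(r+1)^e\}.$$

For $i\in\mathcal I_r$, let

$$a_i=t_1-(i-1)t_2,\qquad b_i=it_2-t_1,\qquad\psi_i=\zeta_1+i\zeta_2+\dots+i^{e-1}\zeta_e+i^e,$$

and define

$$f(x)=\max\Big\{0,\ \max_{i\in\mathcal I_r}\min(a_i,b_i,\psi_i)\Big\}.\tag{5}$$

On the sector $\{a_i\ge0,\ b_i\ge0\}$, only the $i$th minimum can be positive. A search tree first finds the sector and then tests the sign of $\psi_i$. If $\psi_i\ge0$, it compares $a_i$ with $b_i$, and then the smaller of them with $\psi_i$.

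This tree has $N=5r$ leaves, each cut out of $\mathcal X$ by three inequalities. For fixed $n_x$, we also have $T=O(N)$ and $B=O(\log N)$. The example thus belongs to both classes of Theorem 2. Part (a) recovers it with $k=O(\log^2N)$ and $m=O(N\log^2N)$.

**Theorem 3** *If a linear or convex quadratic program (1) with $k+1<e$ recovers (5), then*

$$(2m+2)^{k+1}\ \ge\ \sum_{j=0}^e\binom rj\ \ge\ \max\{2^e,(r/e)^e\}.$$

*In particular, for fixed $n_x$ and $k\le n_x-4$, one has $m=\Omega(N^{(n_x-2)/(k+1)})$.*

*Proof* Write $w=(z,u)$. Up to a term depending only on $x$, the problem is

$$\min_w\ \tfrac12\|Rw+Px\|_2^2+c^Tw\quad\text{s.t.}\quad Gw\le Wx+b.$$

Since an optimum exists, $c$ is orthogonal to $\ker G\cap\ker R$. Restricting $w$ to a complementary coordinate subspace, we may assume that this intersection is zero. The dimension of $w$ is at most $k+1$, and $u$ is still linear in $w$.

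*Critical regions.* All optimal solutions at $x$ share the values $Rw$ and $c^Tw$. The optimal set is the set of feasible points with these values, and it has a vertex $w$. Let $A$ be the active set there. The optimality conditions put $c$ in the span of the rows of $G_A$ and $R$. As $w$ is a vertex, $\ker G_A\cap\ker R=\{0\}$.

By Carathéodory's theorem, there is a set $I\subseteq A$ of independent rows that supports a multiplier vector and spans the rows of $G_A$. The system

$$G_Iw=W_Ix+b_I,\qquad R^T(Rw+Px)+c+G_I^T\lambda=0$$

has a unique solution $(w_I(x),\lambda_I(x))$, which is affine in $x$. Let $C_I$ be the polyhedron of those $x\in\mathcal X$ for which $w_I(x)$ is feasible and $\lambda_I(x)\ge0$. These polyhedra cover $\mathcal X$, and there are at most $(m+1)^{k+1}$ of them.

The optimal values of $Rw$ and $c^Tw$ are affine on each closed set $C_I$, hence continuous on $\mathcal X$. By Hoffman's bound, whenever $x_\epsilon\to x_0$ in $\mathcal X$, every optimal solution at $x_0$ is a limit of optimal solutions at $x_\epsilon$.

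*The common face of the sectors.* Let $\mathcal Y=\{x\in\mathcal X\mid t_1=t_2=0\}$, and suppose that $C=C_I\cap\mathcal Y$ has dimension $e$. Consider the affine map $g(x)=R^T(Rw_I(x)+Px)+c$ on $\mathcal Y$. Its linear part has rank at most $k+1$.

Suppose that $\psi_i(x_0)=0$ at a relative interior point $x_0$ of $C$. We claim that

$$\vec g(\delta)=0\ \Longrightarrow\ \vec\psi_i(\delta)=0\qquad\text{for all }\delta\text{ parallel to }\mathcal Y.\tag{6}$$

Let $\vec g(\delta)=0$, and put $w_0=w_I(x_0)$ and $\delta_w=\vec w_I(\delta)$. A constraint active at $(x_0,w_0)$ has a slack that is affine and nonnegative on $C$, so this slack vanishes on $C$. It is therefore unchanged by the direction $(\delta,\delta_w)$. Scale $\delta$ down so that $x_0\pm\delta\in\mathcal Y$ and all other constraints remain strict at $(x_0\pm\delta,w_0\pm\delta_w)$.

Now enter sector $i$ through $x_\epsilon=x_0+\epsilon(i-\tfrac12,1,0)$, and choose optimal solutions $w_\epsilon\to w_0$. For small $\epsilon>0$, the points $(x_\epsilon\pm\delta,w_\epsilon\pm\delta_w)$ are feasible. They have the same active constraints, and the same cost gradient with respect to $w$, as $(x_\epsilon,w_\epsilon)$. They are therefore optimal, and

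$$f(x_\epsilon+\delta)+f(x_\epsilon-\delta)=2f(x_\epsilon)=0.$$

If $\vec\psi_i(\delta)\ne0$, the left-hand side equals $\epsilon/2$ for small $\epsilon$, by (5). This contradiction proves (6).

*Counting.* By (6), the forms $\vec\psi_i$ whose hyperplanes meet the relative interior of $C$ lie in a space of dimension at most $k+1<e$. Any $e$ of these forms are independent, by Vandermonde's formula. So at most $k+1$ hyperplanes meet this relative interior, and it meets at most $2^{k+1}$ open cells of their full arrangement.

The $r$ hyperplanes $\{\psi_i=0\}$ are in general position, because a monic polynomial of degree $e$ has at most $e$ roots. Their vertices are the coefficient vectors of monic polynomials with $e$ roots in $\mathcal I_r$, and so lie in the relative interior of $\mathcal Y$. Every cell has a vertex. Hence all $\sum_{j\le e}\binom rj$ cells meet the relative interior of $\mathcal Y$, and each meets the relative interior of some $e$-dimensional $C$. Their number is therefore at most $2^{k+1}(m+1)^{k+1}$. □

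For $r=e$, the regions are described by $L=15e$ inequalities in total. Theorem 3 gives $m+1\ge2^{L/(15(k+1))-1}$, a bound that is trivial for $k+1\ge e$. When the dimension is unrestricted, this exponent has the right order.

**Proposition 1** *Let $n_u=1$, and let the $N\ge2$ regions of an arbitrary polyhedral partition be cut out of $\mathcal X$ by $L$ inequalities in total. For every $k\ge2$, a linear program with at most $k$ auxiliary variables and $O(L^3\,2^{L/\lfloor k/2\rfloor})$ constraints recovers $f$.*

*Proof* Let $f_i$ be the affine piece on $\mathcal X_i$. Let $\phi_i$ be the maximum of $0$ and the violations of the $h_i$ inequalities of this region. By Hoffman's bound and Lipschitz continuity, $f=\max_i(f_i-M\phi_i)$ on $\mathcal X$ for large $M$.

Put $s=\lfloor k/2\rfloor$. Group the regions consecutively, closing a group as soon as it has at least $L/s$ inequalities. There are at most $\min(s,N)$ groups, and each group $\mathcal G$ satisfies $\prod_{i\in\mathcal G}(h_i+1)\le(L+1)2^{L/s}$. The functions

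$$U_{\mathcal G}=\max_{i\in\mathcal G}\Big(f_i+M\sum_{j\in\mathcal G\setminus\{i\}}\phi_j\Big),\qquad V_{\mathcal G}=M\sum_{j\in\mathcal G}\phi_j$$

are maxima of at most $N(L+1)2^{L/s}$ affine functions, and $f=\max_{\mathcal G}(U_{\mathcal G}-V_{\mathcal G})$. Introduce one epigraph variable for each $U_{\mathcal G}$ and each $V_{\mathcal G}$, and bound $u$ below by the corresponding differences. Minimize the epigraph variables first and $u$ last. Lemma 2 and $N\le L$ complete the proof. □

*Remark 2* The number of constraints in Theorem 2(a) is optimal up to a polylogarithmic factor when $k$ is polylogarithmic. This follows from the transcendence argument of [9]. Take a scalar function on $\mathcal X=\mathbb R$ with $N-1$ algebraically independent breakpoints. For a linear program, the multipliers $\lambda_I$ above are constant. The endpoints of the intervals $C_I$ therefore lie in the field generated by the $m(k+3)$ constraint coefficients. Every breakpoint is such an endpoint, so $m(k+3)\ge N-1$.

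## 7 Conclusions

In fixed dimension, polylogarithmically many auxiliary variables allow exact recovery with nearly linearly many constraints. This holds for search-tree laws with real data, and for triangulated partitions with coefficients of polylogarithmic bit length. With $k\le n_x-4$ auxiliary variables, the exponent in the number of constraints is at least $(n_x-2)/(k+1)$ in the worst case.

The construction uses constants of very different magnitudes and is not proposed as a numerical method. The partition in the lower bound is not facet-to-facet. It remains open whether the factor $\log^2n$ in the number of variables is needed, and whether Theorem 2(a) extends to arbitrary polyhedral partitions.
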